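\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}[theorem]{Model}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
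\newcommand{\sketch}[2]{\par\noindent\textit{Proof sketch.} #2 The full proof is in Appendix~\ref{#1}.\par\medskip}

\title{The Exponential Cost of Diagonal Weighting in\\ Moment Estimation for Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The diagonally-weighted generalized method of moments (DGMM) of Zhang, Mickelin, Xu, and Singer [arXiv:2507.20459] replaces the optimal weighting matrix by one weight per moment order. We ask how efficient the best such weighting can be when it may depend on the true parameter and use arbitrarily many moments. For general parametric models, we prove a lower bound on the asymptotic covariance that holds for every weighting that does not couple different orders. Let $L_0$ be the moment order needed for local identification. For Gaussian mixtures with recoverable labels, and with rank and Mahalanobis signal-to-noise ratio $o(L_0)$, every such weighting exceeds the Cram\'er--Rao bound by a factor of at least $2^{(1-o(1))L_0}$. For centered mixtures, our bound is sharp up to polynomial factors at every rank $R$, and it diverges as soon as $L_0\gg\sqrt R$. For $K$ Gaussians on equally spaced lines, every order-wise weighting estimates a mixing probability with asymptotic variance $\Omega(2^K/\sqrt K)$, whereas full weighting of the moments through order $O(K^2)$ achieves $2/K$. We also show that diagonal weighting of raw moments stays bounded away from efficiency for every nonsingular mixture with at least two components and all parameters unknown, and that the variance of DGMM itself grows at least as fast as $2^{(1-o(1))L}$ in the highest order $L$ used.
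\end{abstract}

\section{Introduction}

Pearson \cite{pearson} introduced the method of moments (MM) in order to fit a Gaussian mixture, and its efficiency has been questioned since Fisher \cite{fisher}. The generalized method of moments (GMM) of Hansen \cite{hansen} answers the objection in principle. With optimal weighting, GMM approaches the Cram\'er--Rao bound whenever the score lies in the closed span of the moment functions \cite{carrasco}; see \cite{gallant} for numerical comparisons on normal mixtures. In high dimensions, however, the optimal weighting matrix is too large to estimate or invert. Pereira, Kileel, and Kolda \cite{pereira} showed how to match Gaussian mixture moments without forming tensors. Zhang, Mickelin, Xu, and Singer \cite{dgmm} combined this with one adaptive weight per moment order to obtain DGMM, which was extended to noisy and contaminated data in \cite{robust}.

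Two results suggest that such weightings may lose little. First, \cite[Theorem~4.2]{dgmm} bounds the loss relative to optimal GMM by $1/(1-\eta^2)$ when the rescaled moment covariance is within $\eta<1$ of the identity. This is a bound of Kantorovich type (cf.\ \cite{bloomfield}), and its hypothesis is not verified there for any mixture. Second, Balanov, Bendory, and Edidin \cite{balanov} proved that, under known Gaussian noise, order-wise weights on noise-debiased moments become efficient as the signal tends to zero. They also exhibited particular weightings whose loss persists. Neither work bounds the loss of the \emph{best} diagonal weighting from below, and we know of no such bound elsewhere. Ill-conditioning of the moment covariance does not supply one, since it only makes the upper bound uninformative. We therefore ask: if the weights are tuned to the true parameter and the number of moments is unlimited, how close to efficient can diagonal weighting be?

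\subsection{Contributions}

We show that the loss is governed by the local identification order $L_0$, through the function
\begin{equation}\label{eq:Lambda}
\Lambda(\ell,r)=\max_{0\le\eps<1}(1+\eps)^{\ell}(1-\eps^2)^{r/2}.
\end{equation}
The maximum is attained at $\eps=\ell/(\ell+r)$. Differentiating in $\ell$ gives $\log\Lambda(\ell,r)=\int_0^\ell\log(1+\frac{u}{u+r})\,du$. From these two facts,
\begin{equation}\label{eq:Lambda-bounds}
\frac{\ell^2}{4\ell+2r}\le\log\Lambda\le\frac{\ell^2}{2r},\qquad
\Lambda=2^{(1-o(1))\ell}\ \text{ if } r=o(\ell),\qquad
\Lambda\asymp 2^\ell\ell^{-r/2}\ \text{ for fixed } r.
\end{equation}
Our contributions are as follows.
\begin{itemize}
\item \textbf{General models.} Theorem~\ref{thm:dilation} bounds the covariance of every block-diagonal weighting from below, by testing the estimator against a dilated copy of the model. The bound involves neither the weights nor the number of moments.
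\item \textbf{Gaussian mixtures.} The loss is at least $\Lambda(L_0,r)$ up to explicit factors, where $r$ combines rank and signal-to-noise ratio (Theorem~\ref{thm:exp}). For raw moments, a positive gap is already present at $L_0=3$ (Theorem~\ref{thm:gap}). The three weightings compared in \cite{dgmm} lose exponentially in the highest order used, even when $L_0$ is small (Theorem~\ref{thm:dgmm}).
\item \textbf{Sharpness.} On an explicit low-rank family, order-wise weights attain the bound up to polynomial factors (Theorem~\ref{thm:sharp}), and full weighting is exponentially better with the same moments (Theorem~\ref{thm:sep}).
\end{itemize}

We use two versions of the mixture model.

\begin{model}[Regular Gaussian mixture]\label{model:regular}
We observe $Y=X+\xi\in\R^d$. The label $J$ equals $j$ with probability $\pi_j>0$, there are $K$ labels, and $X\mid J=j\sim\cN(\mu_j,\Sigma_j)$ with $\rank\Sigma_j\le R$. The noise $\xi\sim\cN(0,\Sigma_0)$ is independent of $(J,X)$, and $\Sigma_0\succeq0$ is known and may be zero. The quantities $\pi_j,\mu_j,\Sigma_j$ are smooth functions of $\theta\in\R^p$. With $C_j=\Sigma_j+\Sigma_0$, the subspace $E_j=\range C_j$ contains $\mu_j$ and does not depend on $\theta$. The Fisher information $\cI$ of $Y$ is nonsingular.
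\end{model}

This covers nonsingular mixtures, low-rank mixtures with arbitrary means and unknown subspaces under nonsingular additive noise (cf.\ \cite{robust}), and noiseless low-rank mixtures on known linear subspaces. The next model is that of \cite{dgmm}. Its supports can move with the parameter, so we state results for it in terms of variances and not Fisher information.

\begin{model}[Free low-rank Gaussian mixture]\label{model:free}
We observe $Y=X\sim\sum_j\pi_j\cN(\mu_j,\Sigma_j)$, with some $\Sigma_j\neq0$. The mixing probabilities, the means $\mu_j\in\R^d$, and the covariances of given ranks are all unknown, and $\theta$ is a system of local coordinates for them.
\end{model}

\begin{definition}[Mahalanobis SNR and observed fraction of information]
In Model~\ref{model:regular}, let $\cI_c$ be the Fisher information of the labeled observation $(J,Y)$, and set
\[
\zeta=\max_j\mu_j^\top C_j^{\dagger}\mu_j,\qquad \gamma=\max\{c:\cI\succeq c\,\cI_c\}\in(0,1].
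\]
\end{definition}

\begin{remark}\label{rem:gamma}
The number $1-\gamma$ is the largest fraction of missing information \cite{dempster}. Write $q_j(y)$ for the posterior probability of label $j$, and $\E_j$ for expectation given $J=j$. Appendix~\ref{app:model} shows that
\begin{equation}\label{eq:gamma}
1-\gamma\le18\max_j\big(\E_j[1-q_j(Y)]\big)^{1/2}.
\end{equation}
Thus $\gamma$ is close to $1$ when labels can be predicted accurately, and $\gamma=1$ when the $E_j$ are distinct. In the limit studied in \cite{balanov}, by contrast, the labels become unrecoverable.
\end{remark}

\subsection{Main results}

Table~\ref{tab:results} collects the bounds.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{0.23\linewidth}|p{0.31\linewidth}|p{0.25\linewidth}|c|}
\hline
\textbf{Weighting}&\textbf{Setting}&\textbf{Bound}&\textbf{Thm.}\\\hline
Any block-diagonal&Model~\ref{model:regular}, $R+\zeta=o(L_0)$&$\rho_1\ge\gamma\,2^{(1-o(1))L_0}$&\ref{thm:exp}\\\hline
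Any block-diagonal&Model~\ref{model:regular}, $\Sigma_0=0$, $L_0\ge3$&$\inf_{L,W}\rho_1>1$&\ref{thm:gap}\\\hline
MM or DGMM&Model~\ref{model:free}, $L\to\infty$&$\|V_W\|\ge2^{(1-o(1))L}$&\ref{thm:dgmm}\\\hline
Best order-wise&Fan, fixed $R$, known supports&$\rho_1=2^{L_0}L_0^{O(1)}$&\ref{thm:sharp}\\\hline
Any order-wise&Fan, $R=1$, all unknown&$V_W(\pi_j)=\Omega(2^K/\sqrt K)$&\ref{thm:sep}\\\hline
Full, $L=O(K^2)$&Fan, $R=1$, all unknown&$V_W(\pi_j)\le2/K$&\ref{thm:sep}\\\hline
\end{tabular}
\caption{$V_W$: the asymptotic covariance. $\rho_1$: its largest ratio to the Cram\'er--Rao bound. $L$: the highest moment order used. The fan is Model~\ref{model:fan}.}\label{tab:results}
\end{table}

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:dilation} states the general inequality. Section~\ref{sec:mixtures} applies it to Gaussian mixtures, and Section~\ref{sec:sharp} establishes sharpness. Complete proofs are in the appendices.

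\section{Preliminaries}\label{sec:prelim}

\subsection{Moment conditions and weightings}

Let $Y=X+\xi$, where the law of $X$ depends on $\theta\in\R^p$ and has smooth moments $M_k(\theta)=\E_\theta X^{\otimes k}$, and $\xi\sim\cN(0,\Sigma_0)$ is independent noise with known covariance. Let $P$ be the law of $Y$ at the true parameter, where all derivatives are taken. We write $\partial_a$ for the derivative in the direction $a\in\R^p$.

The moment features are $T_k(y)=\E(y+\mathrm i\xi')^{\otimes k}$, with $\xi'$ an independent copy of $\xi$. For $\Sigma_0=0$ they are the raw moments used in \cite{dgmm}. Otherwise they are the debiased moments of \cite{wuyang,balanov}. The law of $\xi+\mathrm i\xi'$ is invariant under complex phases, so
\begin{equation}\label{eq:homog}
\E_\theta T_k(tX+\xi)=t^kM_k(\theta)\qquad(t\in\R).
\end{equation}
Stack the vectorized $T_k$ and $M_k$, $k\le L$, into $T$ and $M$. Let $G_k$ and $G$ be the Jacobians of $M_k$ and $M$, and let $S=\Cov T(Y)$. Given $N$ observations, GMM minimizes $(\overline T-M(\theta))^\top W(\overline T-M(\theta))$, where $\overline T$ is the sample mean of $T$.

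\begin{definition}[Weightings]
A matrix $W\succeq0$ is \emph{admissible} if $H=G^\top WG$ is nonsingular. It is \emph{block-diagonal} if $W=\diag(W_1,\dots,W_L)$ with an arbitrary block for each order, and \emph{order-wise} if moreover $W_k=w_kI$. All weightings below are admissible.
\end{definition}

Every diagonal weighting is block-diagonal. For raw moments, order-wise weighting is the same as minimum kernel discrepancy estimation \cite{briol} with the kernel $\sum_kw_k\langle x,y\rangle^k$. The population DGMM weights are
\begin{equation}\label{eq:dgmm}
w_k=\frac{\Tr S^{(k,k)}}{\sum_{l\le L}\|S^{(k,l)}\|_F^2},\qquad S^{(k,l)}=\Cov(T_k,T_l).
\end{equation}
A consistent GMM estimator whose weighting converges in probability to $W$ has influence function and asymptotic covariance \cite{hansen}
\begin{equation}\label{eq:psi}
\psi_W(y)=H^{-1}G^\top W\,(T(y)-M),\qquad V_W=\E[\psi_W\psi_W^\top]=H^{-1}G^\top WSWGH^{-1}.
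\end{equation}
All our results concern the matrix $V_W$.

\subsection{Loss factors and identification orders}

Suppose that the model has a score $s$ with $\cI=\E ss^\top\succ0$ and $\nabla_\theta\E_\theta f(Y)=\E[f(Y)s(Y)]$ for all polynomials $f$, as Model~\ref{model:regular} does. Then $\E[\psi_Ws^\top]=I_p$. Hence the projection of $\psi_W$ on the span of the scores is $\cI^{-1}s$, and
\begin{equation}\label{eq:excess}
V_W-\cI^{-1}=\Cov(\psi_W-\cI^{-1}s).
\end{equation}

\begin{definition}[Loss factors]
The \emph{loss factors} $\rho_1(W)\ge\dots\ge\rho_p(W)\ge1$ are the eigenvalues of $\cI^{1/2}V_W\cI^{1/2}$.
\end{definition}

For a Gaussian mixture, polynomials are dense in $L^2(P)$, so the infimum of $\rho_1$ over unrestricted weightings tends to $1$ as $L\to\infty$. A lower bound that is uniform in $L$ therefore measures a loss caused by the restriction on $W$.

\begin{definition}[Identification orders]
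For $i\le p$, let $\ell_i=\min\{L:\dim\bigcap_{k\le L}\ker G_k<i\}$. The \emph{local identification order} is $L_0=\ell_1$, which we assume finite.
\end{definition}

The same filtration by kernels organizes the low-SNR Fisher information in \cite{fan,balanov}. Counting moments gives $\binom{d+L_0}{d}>p$, and so $L_0\ge p^{1/d}-1$.

\subsection{Classical facts}

We use three standard results.
\begin{itemize}
\item \emph{Weyl's inequality} \cite[Theorem~3.3.2]{horn}: the product of the $m$ largest eigenvalue moduli of a square matrix is at most the product of its $m$ largest singular values.
\item \emph{Pringsheim's theorem} \cite[\S7.21]{titchmarsh}: a power series with nonnegative coefficients and radius of convergence $\varrho\in(0,\infty)$ is singular at $\varrho$.
\item \emph{Jacobi's formula} \cite{jacobi}: the least squares line through points $(k,y_k)$ with weights $\omega_k\ge0$ is the average of the lines through pairs of points, with weights proportional to $\omega_k\omega_l(k-l)^2$.
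\end{itemize}

\section{A dilation inequality for general models}\label{sec:dilation}

By \eqref{eq:homog}, dilating the signal by $t>1$ multiplies the moments of order $k$ by $t^k$. A block-diagonal weighting combines the orders with positive semidefinite coefficients. Its response to a dilated perturbation must therefore be amplified by $t^{L_0}$ in some direction. If the dilated perturbation is not much larger than the original in a statistical norm, such a response requires a large variance. The next definition measures that size.

\begin{definition}[Dilation cost]\label{def:chi}
Let $\chi(t)\in(0,\infty]$ be the least constant such that, for all $a\in\R^p$ and all polynomials $f$,
\[
\big|\partial_a\E_\theta f(tX+\xi)\big|^2\le\chi(t)\,(a^\top\cI a)\,\E f(Y)^2 .
\]
\end{definition}

\begin{theorem}[Dilation inequality]\label{thm:dilation}
For every $L$, every block-diagonal $W$, every $t\ge1$, and every $m\le p$,
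\[
\big(\rho_1(W)\cdots\rho_m(W)\big)^{1/m}\ge\frac{t^{2\ell}}{\chi(t)},\qquad\text{where }\ \ell=\frac{\ell_1+\dots+\ell_m}{m}.
\]
In particular, $\rho_1(W)\ge t^{2L_0}/\chi(t)$.
\end{theorem}

\sketch{pf:dilation}{Put $H_k=G_k^\top W_kG_k$. The Jacobian of $\theta\mapsto\E_\theta\psi_W(tX+\xi)$ is $(\sum H_k)^{-1}\sum t^kH_k$. Its eigenvalues are bounded below by the min--max principle. Its singular values are bounded above by a change of measure, as in the Hammersley--Chapman--Robbins inequality \cite{chapman}.}

\section{Statistical consequences for Gaussian mixtures}\label{sec:mixtures}

We first bound the dilation cost. The bound has no explicit dependence on $d$, $K$, or the mixing probabilities.

\begin{lemma}[Dilation cost of a mixture]\label{lem:cost}
In Model~\ref{model:regular}, let $t=\sqrt{1+\eps}$ with $0\le\eps<1$, and put $x=\eps/(1-\eps)$. Then
\[
\chi(t)\le\frac{12}{\gamma}\big(1+x+(R+\zeta)x^2\big)^2(1-\eps^2)^{-R/2}e^{\zeta\eps x/4}.
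\]
\end{lemma}

\sketch{pf:cost}{Cauchy--Schwarz reduces the claim to one component. There, dilation changes at most $R$ variances, and the remaining integral is Gaussian.}

\begin{theorem}[Exponential loss of block-diagonal weighting]\label{thm:exp}
In Model~\ref{model:regular}, let $m\le p$ and $\ell=(\ell_1+\dots+\ell_m)/m$. Let $r>0$ satisfy $r\ge R+\zeta+\sqrt{\zeta\ell}$. Then, for every $L$ and every block-diagonal $W$,
\begin{equation}\label{eq:main}
\big(\rho_1(W)\cdots\rho_m(W)\big)^{1/m}\ge\frac{\gamma\,\Lambda(\ell,r)}{12\,(1+2\ell^2/r)^2}.
\end{equation}
In particular, if $L_0\to\infty$ and $R+\zeta=o(L_0)$, then $\rho_1(W)\ge\gamma\,2^{(1-o(1))L_0}$ uniformly in $L$ and $W$.
\end{theorem}

\sketch{pf:exp}{Combine Theorem~\ref{thm:dilation} and Lemma~\ref{lem:cost} at $\eps=\ell/(\ell+r)$. The base $2$ arises because a Gaussian has finite $\chi^2$-divergence from a narrower one exactly when the ratio of variances is below $2$.}

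The case $m=p$ bounds the volume of the confidence ellipsoid in terms of the average identification order. For small $L_0$ the right side of \eqref{eq:main} can be below $1$. A gap remains in that case too.

\begin{theorem}[Efficiency cannot be approached]\label{thm:gap}
In Model~\ref{model:regular} with $\Sigma_0=0$ and $L_0\ge3$, there is $c>0$ such that $\rho_1(W)\ge1+c$ for every $L$ and every block-diagonal $W$. If the mixing probabilities, and the means and covariances on the $E_j$, are unrestricted, then $\inf_{L,W}\rho_1(W)=1$ over block-diagonal weightings if and only if $K=1$.
\end{theorem}

\sketch{pf:gap}{The trace of the Jacobian above is a polynomial in $t$ with nonnegative coefficients, of total mass at least $1$ in degrees three and higher. The corresponding function for maximum likelihood is analytic on $(0,\infty)$ and is $O(t^2)$. By Pringsheim's theorem it is not a limit of such polynomials.}

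\begin{remark}[The hypothesis on the means is needed]\label{rem:means}
Both theorems fail for noiseless mixtures on affine supports that miss the origin. Put component $j$ on the known line $\{y_1=j\delta\}\subset\R^2$, with $\delta>0$ arbitrarily small. Then $p=3K-1$, so $L_0\to\infty$ with $K$. Yet the monomials $y_1^iy_2^e$ with $i<K$ and $e\le2$ span the scores and the constants. The diagonal weighting that selects them is exactly efficient.
\end{remark}

The weightings used in practice pay an exponential price without any condition on the means.

\begin{theorem}[Variance of MM and DGMM]\label{thm:dgmm}
Fix a mixture in Model~\ref{model:free}. Let $W$ be given by the DGMM weights \eqref{eq:dgmm}, by the identity weights, or by the augmented-system weights $\binom Lk\omega^{2(L-k)}$ of \cite{pereira} with fixed $\omega>0$. There is a constant $C$ such that, for all large $L$,
\[
\|V_W\|_{\mathrm{op}}\ge2^{\,L-CL/\log L}.
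\]
\end{theorem}

\sketch{pf:dgmm}{For any order-wise weighting, the variance is at least $2^{k}e^{-O(\sqrt L)}$, where $k$ is the dominant order in $H$. For each of these three choices the weights differ by factors $e^{O(L)}$, which cannot offset the factorial growth of the moments.}

\section{Sharpness and comparison with full weighting}\label{sec:sharp}

\begin{model}[Fan]\label{model:fan}
Let $K\ge2$ be even, let $R\ge1$, and write $\R^d=(\R^2\otimes\R^R)\oplus\R^{d-2R}$. Put $u_j=(\cos\frac{\pi j}K,\sin\frac{\pi j}K)$ for $0\le j<K$. The true distribution is that of $Y=u_J\otimes Z$, with $J$ uniform and $Z\sim\cN(0,I_R)$ independent. There is no additive noise.
\end{model}

With the supports known and all other parameters unrestricted, the fan is an instance of Model~\ref{model:regular} with $\gamma=1$ and $\zeta=0$.

\begin{theorem}[Sharpness at every rank]\label{thm:sharp}
For the fan with known supports, $L_0=K+2$ and
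\[
\frac{\Lambda(L_0,R)}{12(1+2L_0^2/R)^2}\le\inf_{\text{block-diagonal}}\rho_1\le\inf_{\text{order-wise}}\rho_1\le6\,(1+L_0^2/R)^{5/2}\Lambda(L_0,R).
\]
The upper bound holds for any order-wise weights that are positive exactly at the orders $K-1$, $K$, and $K+2$.
\end{theorem}

\sketch{pf:sharp}{Fourier analysis in the label and spherical harmonics in $Z$ split the problem into pieces of dimension at most two. Each piece is evaluated using moments of $\chi^2$ variables.}

By \eqref{eq:Lambda-bounds}, the best loss on the fan is bounded if and only if $L_0=O(\sqrt R)$. The next result shows that the loss affects each mixing probability, persists when the supports are unknown, and disappears under full weighting of the same moments. We write $V_W(\pi_j)$ for the asymptotic variance of the estimate of $\pi_j$.

\begin{theorem}[Exponential separation from full weighting]\label{thm:sep}
Consider the fan within Model~\ref{model:free}, with $K\ge\max(R,10)$. There is a constant $C_R$, depending only on $R$, such that the following hold for each $j$.
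\begin{enumerate}
\item For every $L$ and every order-wise $W$, we have $V_W(\pi_j)\ge\Lambda(K,R)/100$.
\item If $L\ge C_RK^2$ and $\kappa>0$ is small enough, then $W=(S+\kappa I)^{-1}$ has $V_W(\pi_j)\le2/K$.
\end{enumerate}
\end{theorem}

\sketch{pf:sep}{By symmetry, estimating $\sum_j(-1)^j\pi_j$ with order-wise weights amounts to extrapolating a regression line from the orders $k\ge K$ back to $k=0$. Dilation then gives the lower bound. For the upper bound we construct an influence function from Laguerre polynomials.}

For $K=30$ lines, for example, no order-wise weighting has $V_W(\pi_j)$ below $10^6$, while full weighting achieves $1/15$.

\section{Conclusion}

Ignoring the correlations between moment orders has a cost that neither tuning nor additional moments can remove. For centered mixtures on distinct subspaces of dimension at most $R$, the cost is at least $\Lambda(L_0,R)$ up to polynomial factors, and this dependence on $L_0$ and $R$ is optimal. The lower bound allows arbitrary weighting within each order, so linear preprocessing such as whitening does not affect it.

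These results do not conflict with the experiments in \cite{dgmm}, which use $L=4$ and $K\ll d$. The exponential regime is that of many components relative to the dimension, or of a large $L$. Our bounds are asymptotic in the sample size and take moments about a fixed origin. We have not determined the best order-wise weighting for noiseless mixtures on general affine supports, where Remark~\ref{rem:means} shows that the block-diagonal class behaves differently.

\appendix

\section{Supporting proofs for the mixture model}\label{app:model}

In Model~\ref{model:regular}, let $\varphi_j$ be the density of $\cN(\mu_j,C_j)$ on $E_j$. The coordinates of $s_j=\nabla_\theta\log(\pi_j\varphi_j)$ are polynomials of degree at most two. Differentiating under the integral gives
\begin{equation}\label{eq:score}
s=\sum_jq_js_j,\qquad |s(y)|\le C(1+|y|^2),\qquad \cI_c=\sum_j\pi_j\E_j[s_js_j^\top].
\end{equation}
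To prove \eqref{eq:gamma}, fix $a$ and put $g_j=a^\top s_j$. The law of total variance gives
\[
a^\top(\cI_c-\cI)a=\E\sum_{i<j}q_iq_j(g_i-g_j)^2\le2\sum_j\pi_j\E_j[(1-q_j)g_j^2].
\]
Apply Cauchy--Schwarz to each term. Then use $(1-q_j)^2\le1-q_j$ and the Gaussian hypercontractive bound $(\E_jg_j^4)^{1/2}\le9\,\E_jg_j^2$ for polynomials of degree at most two. \qed

\section{Supporting proofs for the efficiency bounds}

\subsection{Proof of Theorem~\ref{thm:dilation}}\label{pf:dilation}

After a linear change of parameter, assume $\cI=I_p$. Put $H_k=G_k^\top W_kG_k\succeq0$, so that $H=\sum_kH_k$. By \eqref{eq:homog} and \eqref{eq:psi}, the Jacobian of $\theta\mapsto\E_\theta\psi_W(tX+\xi)$, with $\psi_W$ held fixed, is
\begin{equation}\label{eq:Psi}
\Psi_W(t)=H^{-1}\sum_kt^kH_k .
\end{equation}
Its eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ are the min--max values of the quotient $\sum_kt^ka^\top H_ka/\sum_ka^\top H_ka$. The space $\bigcap_{k<\ell_i}\ker G_k$ has dimension at least $i$, and on it the quotient is at least $t^{\ell_i}$. Hence $\lambda_i\ge t^{\ell_i}$.

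Definition~\ref{def:chi} with $f=b^\top\psi_W$ gives $(b^\top\Psi_Wa)^2\le\chi(t)|a|^2\,b^\top V_Wb$ for all $a$ and $b$. This says that $\Psi_W\Psi_W^\top\preceq\chi(t)V_W$. The singular values of $\Psi_W$ therefore satisfy $\sigma_i^2\le\chi(t)\rho_i$. By Weyl's inequality,
\[
t^{2(\ell_1+\dots+\ell_m)}\le\prod_{i\le m}\lambda_i^2\le\prod_{i\le m}\sigma_i^2\le\chi(t)^m\prod_{i\le m}\rho_i .\tag*{\qed}
\]

\subsection{Proof of Lemma~\ref{lem:cost}}\label{pf:cost}

Fix $a$, and use dots for $\partial_a$. Let $\tilde\varphi_j$ be the density on $E_j$ of $\cN(t\mu_j,t^2\Sigma_j+\Sigma_0)$, and let $g_j=\partial_a\log(\pi_j\tilde\varphi_j)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\big|\partial_a\E_\theta f(tX+\xi)\big|^2=\Big|\sum_j\pi_j\int fg_j\tilde\varphi_j\Big|^2\le\E f(Y)^2\sum_j\pi_j\int g_j^2\,\frac{\tilde\varphi_j^2}{\varphi_j}.
\end{equation}
Fix $j$ and drop it from the notation. Choose linear coordinates on $E_j$ in which the true $C_j$ is $I$ and $\eps\Sigma=\diag(e_i)$. Then $0\le e_i\le\eps$, at most $R$ of the $e_i$ are nonzero, and $|\mu|^2\le\zeta$. The covariance of $\tilde\varphi$ is $D=\diag(1+e_i)\succeq I$. Since $t^4\le4$,
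\begin{equation}\label{eq:gnorm}
\|g\|^2:=\int g^2\tilde\varphi=\frac{\dot\pi^2}{\pi^2}+t^2\dot\mu^\top D^{-1}\dot\mu+\frac{t^4}2\|D^{-1/2}\dot\Sigma D^{-1/2}\|_F^2\le4\,\E_j(a^\top s_j)^2 .
\end{equation}

Put $z=D^{-1/2}(y-t\mu)$. Completing the square shows that $\tilde\varphi^2/\varphi$ equals $A$ times a probability density under which $z\sim\cN(\nu,\Omega)$, where
\[
A=\prod_i(1-e_i^2)^{-1/2}\exp\frac{(t-1)^2\mu_i^2}{1-e_i},\qquad
\nu_i=\frac{(t-1)\sqrt{1+e_i}}{1-e_i}\,\mu_i,\qquad
\Omega=\diag\Big(\frac1{1-e_i}\Big).
\]
From $t-1\le\eps/2$ and $t(t-1)\le\eps$ we obtain
\[
A\le(1-\eps^2)^{-R/2}e^{\zeta\eps x/4},\quad|\nu|^2\le\zeta x^2,\quad\Omega\preceq(1+x)I,\quad\|\Omega-I\|_F^2\le Rx^2 .
\]
Write $g=\alpha+b^\top z+z^\top Bz-\Tr B$ with $B$ symmetric, so that $\|g\|^2=\alpha^2+|b|^2+2\|B\|_F^2$. Under $\cN(\nu,\Omega)$, Cauchy--Schwarz gives
\begin{align*}
(\E g)^2&=\big(\alpha+b^\top\nu+\langle B,\Omega-I+\nu\nu^\top\rangle\big)^2\le\|g\|^2\big(1+|\nu|^2+|\nu|^4+Rx^2\big),\\
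\Var g&=|\Omega^{1/2}(b+2B\nu)|^2+2\|\Omega^{1/2}B\Omega^{1/2}\|_F^2\le\|g\|^2\big((1+x)(1+2|\nu|^2)+(1+x)^2\big).
\end{align*}
The two factors multiplying $\|g\|^2$ sum to at most $3(1+x+|\nu|^2)^2+Rx^2\le3(1+x+(R+\zeta)x^2)^2$. Together with \eqref{eq:gnorm}, this gives
\[
\int g^2\,\frac{\tilde\varphi^2}{\varphi}\le12\,A\,\big(1+x+(R+\zeta)x^2\big)^2\,\E_j(a^\top s_j)^2 .
\]
Insert this in \eqref{eq:cs} and use $\sum_j\pi_j\E_j(a^\top s_j)^2=a^\top\cI_ca\le a^\top\cI a/\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}\label{pf:exp}

Take $\eps=\ell/(\ell+r)$, so that $x=\ell/r=\eps(1+x)$. Since $r\ge\sqrt{\zeta\ell}$, we have $\zeta(1+x)\le\zeta+\sqrt{\zeta\ell}\le r-R$. Hence
\[
e^{\zeta\eps x/4}\le e^{(r-R)\eps^2/4}\le(1-\eps^2)^{-(r-R)/2}.
\]
Also $1+x+(R+\zeta)x^2\le1+2\ell^2/r$, because $\ell\ge1$ and $R+\zeta\le r$. Lemma~\ref{lem:cost} now gives $\chi(t)\le12\gamma^{-1}(1+2\ell^2/r)^2(1-\eps^2)^{-r/2}$. As $t^{2\ell}=(1+\eps)^\ell$, Theorem~\ref{thm:dilation} yields \eqref{eq:main}. For the last claim, take $m=1$ and $r=1+R+\zeta+\sqrt{\zeta L_0}=o(L_0)$, and use \eqref{eq:Lambda-bounds}. \qed

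\subsection{Proof of Theorem~\ref{thm:gap}}\label{pf:gap}

For $F\in L^2(P;\R^p)$, define
\[
\Phi_F(t)=\sum_j\pi_j\E_j[F(tY)^\top s_j(Y)]=\sum_j\pi_j\,t^{-\dim E_j}\int_{E_j}F(y)^\top s_j(y/t)\,\varphi_j(y/t)\,dy .
\]
For $1\le t<\sqrt2$, the function $\varphi_j(y/t)^2/\varphi_j(y)$ has Gaussian decay, so $F\mapsto\Phi_F(t)$ is continuous on $L^2(P;\R^p)$. For block-diagonal $W$, equation \eqref{eq:Psi} gives
\[
\Phi_{\psi_W}(t)=\Tr\Psi_W(t)=\sum_{k\ge1}\tau_kt^k,\qquad\tau_k=\Tr(H^{-1}H_k).
\]
We have $0\preceq H_1+H_2\preceq H$, and $H_1+H_2$ is singular because $L_0\ge3$. Therefore
\begin{equation}\label{eq:tau}
\tau_k\ge0,\qquad\sum_k\tau_k=p,\qquad\tau_1+\tau_2\le p-1 .
\end{equation}

Suppose that $\rho_1(W_n)\to1$ along block-diagonal weightings of any orders. By \eqref{eq:excess}, $\psi_{W_n}\to F:=\cI^{-1}s$ in $L^2$. So the polynomials $\Phi_{\psi_{W_n}}$ converge to $\Phi_F$ on $[1,\sqrt2)$. Their coefficients are nonnegative, so they are locally uniformly bounded on the disc $|t|<\sqrt2$. By Montel's theorem, a subsequence converges locally uniformly there to a series $\sum_{k\ge1}\tau_kt^k$. This series satisfies \eqref{eq:tau} and equals $\Phi_F$ on $[1,\sqrt2)$. In particular, $\tau_k>0$ for some $k\ge3$.

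By \eqref{eq:score}, $F$ grows at most quadratically. The second expression for $\Phi_F$ is therefore holomorphic in the sector $|\arg t|<\pi/4$, where $\operatorname{Re}t^{-2}>0$. If the series had a finite radius of convergence, $\Phi_F$ would continue it analytically through the positive boundary point, contrary to Pringsheim's theorem. So the series is entire and equals $\Phi_F$ on $[1,\infty)$, which forces $\Phi_F(t)\ge\tau_kt^3$ there. But the first expression for $\Phi_F$ shows that $\Phi_F(t)=O(t^2)$. This contradiction proves the first claim.

In the unrestricted model, use the coordinates $\pi_j$, $\pi_j\mu_j$, and $\pi_j(\Sigma_j+\mu_j\mu_j^\top)$. In these coordinates $M_1$ and $M_2$ do not depend on the $\pi_j$, so $L_0\ge3$ when $K\ge2$. When $K=1$, matching the first two moments is maximum likelihood. \qed

\subsection{Proof of Theorem~\ref{thm:dgmm}}\label{pf:dgmm}

Constants may depend on the mixture, on its coordinates $\theta$, and on $\omega$, but not on $k$ or $L$. Let $\lambda=\max_j\|\Sigma_j\|_{\mathrm{op}}$, attained at $j=1$. Orthogonal changes of coordinates in $\R^d$ preserve $V_W$ and \eqref{eq:dgmm}. We may thus assume that $\Sigma_1$ is diagonal with first entry $\lambda$, and that $\mu_1$ has nonnegative entries. Put $\beta_k=w_k\lambda^kk!$, and let $k^*\le L$ maximize $\beta_k$.

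\emph{Step 1: an upper bound on $H$.} Let $N_k$ be the $k$-th moment tensor of a component $\cN(\mu,\Sigma)$. Let $U,U'\sim\cN(0,\Sigma)$ be independent and $Z\sim\cN(0,I_d)$. For even $m$,
\[
\|\E U^{\otimes m}\|^2=\E\langle U,U'\rangle^m\le\lambda^m(m-1)!!\,\E|Z|^m\le\lambda^mm!\,(m+1)^d .
\]
Expand $(\mu+U)^{\otimes k}$ and use $\binom km\sqrt{m!}\le\sqrt{k!}\,k^{(k-m)/2}/(k-m)!$. This gives
\[
\|N_k\|\le\sqrt{\lambda^kk!}\,(k+1)^{d/2}\,e^{|\mu|\sqrt{k/\lambda}} .
\]
The derivative of $N_k$ is the symmetrization of $k\,\dot\mu\otimes N_{k-1}+\binom k2\dot\Sigma\otimes N_{k-2}$. Hence $\|G_k\|_{\mathrm{op}}^2\le\lambda^kk!\,e^{C\sqrt k}$ and $\|H\|_{\mathrm{op}}\le\beta_{k^*}e^{C\sqrt L}$.

\emph{Step 2: a lower bound on a variance.} Let $v$ be the direction with $\dot\mu_1=e_1$, $\dot\Sigma_1=e_1e_1^\top$, and all other parameters fixed, where $e_1$ is the first coordinate vector. By the formula for the derivative of $N_k$, all entries of $G_kv$ are nonnegative. The entry with index $(1,\dots,1)$ is
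\[
\pi_1\Big(k\,\E_1Y_1^{k-1}+\tbinom k2\E_1Y_1^{k-2}\Big)\ge c\sqrt{\lambda^kk!},
\]
since $\E_1Y_1^n\ge\lambda^{n/2}(n-1)!!$ for even $n$.

Let $f(y)=\sum_kw_k\langle G_kv,y^{\otimes k}\rangle$. Given $J=1$, $f(Y)$ is a polynomial with nonnegative coefficients in independent standard normals $Z_i$. Monomials in the $Z_i$ have nonnegative covariances, so discarding all terms but $Z_1^k$ can only lower the variance. Also $\Var Z_1^k\ge\frac23(2k-1)!!\ge c\,2^kk!/k$. Thus, for each $k\le L$,
\[
v^\top HV_WHv=\Var f(Y)\ge\pi_1\Var(f(Y)\mid J=1)\ge c\,\beta_k^2\,2^k/k .
\]
Taking $k=k^*$ and using Step 1 gives $\|V_W\|_{\mathrm{op}}\ge2^{k^*}e^{-C\sqrt L}$.

\emph{Step 3: locating $k^*$.} We claim that $w_k/w_L\le e^{CL}$ for all $k\le L$. This is immediate for the identity and augmented-system weights. For \eqref{eq:dgmm} and $k,l\le L$, we have
\[
\|S^{(k,l)}\|_F\le2\,\E|Y|^{k+l}\le e^{CL}L^{(k+l)/2},\qquad\Tr S^{(k,k)}\le\E|Y|^{2k}\le e^{CL}L^k .
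\]
Let $Y'$ be an independent copy of $Y$. If $k\equiv l\pmod2$, the integrand in
\[
\Cov(Y_1^k,Y_1^l)=\tfrac12\E\big[(Y_1^k-Y_1'^k)(Y_1^l-Y_1'^l)\big]
\]
is nonnegative. Restricting to $Y_1\ge2\sqrt L$ and $|Y_1'|\le1$ shows that this entry of $S^{(k,l)}$ is at least $e^{-CL}L^{(k+l)/2}$. Use this with $l=k$ in the numerator of \eqref{eq:dgmm}, and with $l\in\{L-1,L\}$ in the denominator. We obtain $w_k=L^{-L}e^{O(L)}$ uniformly in $k$, which proves the claim.

Finally, $\beta_{k^*}\ge\beta_L$ gives $(L/e)^{L-k^*}\le L!/k^*!\le e^{CL}$. Hence $L-k^*=O(L/\log L)$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

\emph{Step 1: an invisible direction.} Let $a_0$ be the direction $\dot\pi_j=(-1)^j/K$, and $a_1$ the direction $\dot\Sigma_j=2(-1)^j\Sigma_j$, with all other parameters fixed. Then
\begin{equation}\label{eq:a0a1}
G_ka_0=\frac1K\sum_j(-1)^j\,\E(u_j\otimes Z)^{\otimes k},\qquad G_ka_1=k\,G_ka_0 .
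\end{equation}
These vanish for odd $k$. For even $k<K$, the entries of $u_j^{\otimes k}$ are combinations of $e^{\mathrm i\pi jn/K}$ with $n$ even and $|n|<K$, so $\sum_j(-1)^ju_j^{\otimes k}=0$. Therefore $G_k(a_1-Ka_0)=0$ for all $k\le K+1$, and $L_0\ge K+2$.

\emph{Step 2: decomposition.} Regard functions of $Y$ as functions of $(j,z)$. The span $\cS$ of the scores consists of the mean-zero functions of degree at most two in $z$. Let $\Pi$ be the orthogonal projection on $\cS$. For weights as in the theorem, put
\[
\cK=\sum_kw_k\,A_k\otimes U_k,\qquad A_k=\tfrac1K\big(\langle u_i,u_j\rangle^k\big)_{ij},\qquad U_kf(z)=\E[\langle z,Z\rangle^kf(Z)] .
\]
For $g=a^\top s$, we have $a^\top Ha=\langle g,\cK g\rangle$. If $H$ is nonsingular, then $(Ha)^\top\psi_W=\cK g-\E\cK g$, and so
\begin{equation}\label{eq:ratio}
\rho_1(W)=\max_{0\ne g\in\cS}\frac{\Var(\cK g)}{\|\Pi\cK g\|^2}.
\end{equation}
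The tensors $u_j^{\otimes k}$ are linearly independent for $k\ge K-1$, so $A_k\succ0$ for these $k$. The matrices $A_K$ and $A_{K+2}$ are symmetric circulants, and the real Fourier basis diagonalizes both. Gaussian integration by parts gives, for even $k$,
\[
U_k\big(\alpha+\beta(|z|^2-R)\big)=(k-1)!!\,(\alpha+\beta k)\,|z|^k ,
\]
and the left side is zero for odd $k$. For a homogeneous harmonic polynomial $h$ of degree $e\in\{1,2\}$, it shows that $U_kh$ is a positive multiple of $|z|^{k-e}h$ when $k-e$ is even, and is zero otherwise.

Split $\cS$ into the following orthogonal pieces:
\begin{enumerate}
\item[(i)] the lines spanned by $c\otimes h$, where $h$ runs over an orthogonal basis of the harmonics of degree $e\in\{1,2\}$, and $c$ runs over an orthogonal eigenbasis of $A_{K-1}$ if $e=1$ and over the Fourier basis if $e=2$;
\item[(ii)] the line spanned by $|z|^2-R$;
\item[(iii)] the planes $c\otimes\spn(1,|z|^2)$, with $c$ a nonconstant Fourier vector.
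\end{enumerate}
By the formulas for $U_k$, the operator $\cK$ is injective on each piece. The centered images of different pieces are orthogonal, and $\Pi$ maps each image back into its piece. Since $\cK\succeq0$, it follows that $H\succ0$. Thus $L_0=K+2$, and Theorem~\ref{thm:exp} with $r=R$ gives the lower bound. It remains to bound the ratio in \eqref{eq:ratio} on each piece.

\emph{Step 3: the three ratios.} For even $k$, put $x_k=|z|^k/\E|Z|^k$ and
\[
B_R(k)=\E x_k^2=\prod_{i=0}^{k/2-1}\Big(1+\frac k{R+2i}\Big)=\frac{\Gamma(k+R/2)\,\Gamma(R/2)}{\Gamma((k+R)/2)^2}.
\]
This increases with $k$ and decreases with $R$.

On a piece of type (i), $\cK g$ is proportional to a convex combination of functions $c\otimes|z|^mh$, $m\in\{K-2,K\}$, each scaled to have projection $c\otimes h$. Weighting by $h^2$ turns the law of $|Z|^2$ into $\chi^2_{R+2e}$, so each of these has ratio $B_{R+2e}(m)$. By convexity of the norm, the ratio of $\cK g$ is at most $B_R(K)$.

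On piece (ii), $\cK g$ is proportional to a convex combination of $x_k/k$, $k\in\{K,K+2\}$. Since $\Cov(x_k,|Z|^2)=k$, these have the same projection, of squared norm $1/(2R)$. The product formula gives $1-1/B_R(k)\le k^2/(2R)$. Their ratios $2R(B_R(k)-1)/k^2$ are therefore at most $B_R(K+2)$.

On a piece of type (iii), $\cK g=c\otimes f$ with $f=x_K\,(\alpha+\beta(|z|^2-R-K))$. Weighting by $x_K$ or by $x_K^2$ turns the law of $|Z|^2$ into $\chi^2_{R+K}$ or $\chi^2_{R+2K}$. With $c$ of mean square one, this gives
\[
\|\Pi\cK g\|^2=\alpha^2+\frac{(\alpha K+2\beta(R+K))^2}{2R},\qquad
\Var(\cK g)=B_R(K)\big[(\alpha+\beta K)^2+2\beta^2(R+2K)\big].
\]
Normalize the first quantity to $1$ and put $u=K^2/(2R)$. Then $|\alpha|\le1$, and Cauchy--Schwarz gives $4\beta^2(R+K)^2\le2R+K^2$. It follows that $\beta^2K^2\le u(1+u)$ and $2\beta^2(R+2K)\le1+u$. The ratio is thus at most $3(1+u)^2B_R(K)$.

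In all cases the ratio is at most $3(1+u)^2B_R(L_0)$. Stirling's formula $\Gamma(y)=\sqrt{2\pi}\,y^{y-1/2}e^{-y+\vartheta/(12y)}$, with $0<\vartheta<1$, gives for $\eps=k/(k+R)$
\[
B_R(k)\le e^{1/3}(1-\eps^2)^{-1/2}\Lambda(k,R)\le2\sqrt{1+k/R}\;\Lambda(k,R).
\]
Taking $k=L_0$ proves the upper bound. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}\label{pf:sep}

Let $\mathfrak G_0\subset O(d)$ be generated by $O(R)$, by the reflection of $\R^2$ that fixes $u_0$, and by the sign change of $\R^{d-2R}$. Let $\mathfrak r$ be the rotation of $\R^2$ by $\pi/K$. These maps permute the components and preserve $P$, so they act on tangent directions. For order-wise $W$, they preserve $H$ and $V_W$.

The group $\mathfrak G_0$ fixes component $0$. If $(\dot\pi_0,\dot\mu_0,\dot\Sigma_0)$ is $\mathfrak G_0$-invariant, then
\begin{equation}\label{eq:invariant}
\dot\mu_0=0\quad\text{and}\quad\dot\Sigma_0\in\R\,\Sigma_0 .
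\end{equation}
Indeed, $-I_d\in\mathfrak G_0$ gives the first claim. The reflection and the sign change remove the block of $\dot\Sigma_0$ between $E_0=\range\Sigma_0$ and $E_0^\perp$, the rank constraint removes its block on $E_0^\perp$, and $O(R)$ makes its block on $E_0$ scalar. In this proof $\Sigma_0$ denotes the covariance of component $0$; there is no noise.

\emph{Part 1.} Let $\eta$ be the gradient of $\sum_j(-1)^j\pi_j$. It is fixed by $\mathfrak G_0$ and negated by $\mathfrak r$, and so is $a=H^{-1}\eta$. Such a direction is determined by its entry for component $0$. By \eqref{eq:invariant}, $a=\alpha a_0+\beta a_1$, with $a_0,a_1$ as in \eqref{eq:a0a1}.

Put $\omega_k=w_k\|G_ka_0\|^2$, which vanishes for $k<K$, and put $c_k=\omega_k(\alpha+\beta k)$. By \eqref{eq:a0a1} and \eqref{eq:Psi},
\[
\sum_kc_k=\eta^\top a_0=1,\qquad\sum_kk\,c_k=\eta^\top a_1=0,\qquad\sum_kc_kt^k=\eta^\top\Psi_W(t)a_0 .
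\]
The first two identities show that the third sum is the value at $0$ of the least squares line through the points $(k,t^k)$ with weights $\omega_k$. For $t>1$, convexity of $k\mapsto t^k$ shows that a line through two such points with abscissas at least $K$ has value at most $t^K$ at $K$, and slope at least $t^K\log t$. By Jacobi's formula,
\[
\eta^\top\Psi_W(t)a_0\le-t^K(K\log t-1).
\]
On the other hand, $\eta^\top\Psi_W(t)a_0=\E[(-1)^J\eta^\top\psi_W(tY)]$. Take $t^2=1+\eps$ with $\eps=K/(K+R)\ge1/2$. The likelihood ratio of $tZ$ to $Z$ has second moment $(1-\eps^2)^{-R/2}$. Also $\log t>1/5$, so $K\log t-1\ge K/10$. Cauchy--Schwarz now gives
\[
\eta^\top V_W\eta\ge\frac{K^2}{100}(1+\eps)^K(1-\eps^2)^{R/2}=\frac{K^2}{100}\Lambda(K,R).
\]
By symmetry all $V_W(\pi_j)$ are equal, so $\eta^\top V_W\eta\le K^2V_W(\pi_j)$. This proves Part 1.

\emph{Part 2.} Let $F_j(y)=\prod_{i\ne j}\dist(y,E_i)^2$, a polynomial of degree $2K-2$. It is a positive multiple of $|z|^{2K-2}$ on $E_j$, and it vanishes together with its gradient on every other $E_i$. Write the components as $\mu_i+Q_iZ$, with smooth factors $Q_i\in\R^{d\times R}$. Then, for any polynomial $g$, only component $j$ contributes to $\partial_a\E_\theta[F_jg]$.

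We first check that $G$ is injective for $L\ge2K$, so that $W$ is admissible. Suppose $Ga=0$. For $n\perp E_j$, take $g(y)=\langle n,y\rangle\,g_1(y)$, where $g_1$ is affine and equals $\langle n,\dot\mu_j+\dot Q_jz\rangle$ on $E_j$. This gives $\E_j[F_jg_1^2]=0$. So $a$ preserves $E_j$ to first order, and its score on component $j$ is a quadratic $g_2$. Taking $g=g_2$ gives $\E_j[F_jg_2^2]=0$. Hence $a=0$.

Next we need an approximation bound. Let $\upsilon$ have the standard Gamma distribution of shape $b$, and let $m\ge1$. The functions $\upsilon^mL_i^{(b+2m-1)}(\upsilon)$, $i\ge0$, built from Laguerre polynomials, form an orthogonal basis of $L^2$. Their squared norms are $\Gamma(i+b+2m)/(i!\,\Gamma(b))$. By Rodrigues' formula, their means are $\Gamma(b+m)\Gamma(i+m)/(i!\,\Gamma(b)\Gamma(m))$. Therefore
\begin{equation}\label{eq:laguerre}
\dist^2\big(1,\spn(\upsilon^m,\dots,\upsilon^{m+n})\big)=\frac{\Gamma(b+m)^2}{\Gamma(b)\Gamma(m)^2}\sum_{i>n}\frac{\Gamma(i+m)^2}{\Gamma(i+1)\Gamma(i+b+2m)}\le C_b\Big(\frac{m^2}n\Big)^b .
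\end{equation}
The last step uses $\Gamma(i+m)^2\le\Gamma(i+1)\Gamma(i+2m-1)$, which bounds the summand by $C_bi^{-b-1}$.

Take $\upsilon=|Z|^2/2$ and $m=K-1$, and let $\mathcal U=\spn(\upsilon^m,\dots,\upsilon^{m+n+1})$. Apply \eqref{eq:laguerre} with $b=R/2$ to approximate $1$, and with $b=R/2+2$ to approximate $\upsilon$. For some $n\le C_R'K^2$, every unit vector in $\spn(1,\upsilon)$ is then within squared distance $1/3$ of $\mathcal U$. The projections on $\mathcal U$ of the orthonormal functions $1$ and $(|Z|^2-R)/\sqrt{2R}$ thus have Gram matrix at least $\frac23I$. Inverting it produces $\phi\in\mathcal U$ with
\[
\E\phi=1,\qquad\E[\phi\,(|Z|^2-R)]=0,\qquad\E\phi^2\le3/2 .
\]

Choose a univariate polynomial $g$ such that $f(y)=F_0(y)g(|y|^2)$ equals $\phi$ on $E_0$. Then $f$ has degree at most $2K+2n\le C_RK^2$, and $\Var f(Y)\le3/(2K)$. Since $f$ is $\mathfrak G_0$-invariant, $\partial_a\E_\theta f$ is unchanged when $a$ is averaged over $\mathfrak G_0$. By \eqref{eq:invariant} and the two constraints on $\phi$, it equals $\dot\pi_0$. In other words, the coefficient vector $c$ of $f$ satisfies $G^\top c=\nabla\pi_0$ and $c^\top Sc\le3/(2K)$.

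For $W=(S+\kappa I)^{-1}$ we have $WSW\preceq W$, and so $V_W\preceq H^{-1}$. Also $GH^{-1}G^\top\preceq W^{-1}$. Hence
\[
V_W(\pi_0)\le c^\top GH^{-1}G^\top c\le c^\top Sc+\kappa|c|^2\le\frac2K
\]
for small $\kappa$. The same bound holds for every $j$ by symmetry. \qed

\end{document}
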